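\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\Eref}[1]{eq.~(\ref{#1})}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Exact Entropy of Gaussian Submatrices\\ with a Given Extreme Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the $S$-column submatrices of an $M\times N$ i.i.d.\ Gaussian matrix whose largest or smallest eigenvalue reaches a given level, when $M/N\to\alpha$, $S/N\to\rho$ and $0<\rho<\min(\alpha,1)$. The exponential growth rate is the entropy density that Sakata and Kabashima estimated under the replica symmetric (RS) ansatz. We prove that it exists almost surely and is given by one explicit variational formula on both sides of the spectrum. Each branch is strictly concave and vanishes, with infinite slope, exactly at the eigenvalue that defines the restricted isometry constant. The entropy equals its first-moment bound up to an explicit threshold and is strictly smaller beyond it. Every regular solution of the RS equations gives an upper bound, but no solution with nonzero overlap is exact. In particular, replica symmetry breaking strictly improves the RS bounds for both restricted isometry constants.
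\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse vector from few linear measurements. Its standard guarantees ask that the $S$-column submatrices of the $M\times N$ measurement matrix be well conditioned \cite{CT}, and the restricted isometry constants (RICs) record the worst of these submatrices. For Gaussian matrices with $S$, $M$ and $N$ proportional, the RICs have been estimated by union bounds \cite{CT,BCT,BT} and by Gaussian comparison \cite{Stojnic}. Sharp results for fixed $S$ are given in \cite{DJPY}.

The worst case does not say how many submatrices are badly conditioned. Sakata and Kabashima \cite{SK} proposed to study this number through its growth rate $\omega(\lambda)$, the entropy density of the submatrices with extreme eigenvalue $\lambda$. For a matrix that is drawn once and then kept, $\omega$ gives the exponent of the probability that a random support is badly conditioned. They assumed that $\omega$ exists, is deterministic and can be recovered from its Legendre transform. They computed it under the replica symmetric (RS) ansatz and read the RICs from its zeros. On physical and numerical grounds, they expected their curve to be an outer bound that replica symmetry breaking (RSB) could improve.

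This paper determines the whole curve for i.i.d.\ Gaussian matrices with $M/N\to\alpha$, $S/N\to\rho$ and $0<\rho<\min(\alpha,1)$. Write an eigenvalue outside the Marchenko--Pastur bulk as $\lambda=(1+\gamma)(1+\rho/(\alpha\gamma))$ with $\gamma^2\ge\rho/\alpha$. Then
\[
\omega(\lambda)=\inf_{m,h}\Big\{\Psi_1(m,h)-\rho h-\frac{\rho\ell}{2}-\frac\alpha2\int_0^\ell\frac{\gamma^2\Lambda(s)}{1+\gamma\Lambda(s)}\,ds\Big\}.
\]
Here $m:[0,\ell]\to[0,1]$ is nondecreasing, $\Lambda(s)=\int_s^\ell m<1$, and $\Psi_1$ is the Parisi functional with terminal condition $\log(1+e^{h+x^2/2})$ (Theorem \ref{th:main}). We also prove that the zeros of $\omega$ give the RICs (Theorem \ref{th:zero}), locate the point where the first-moment count stops being exact (Theorem \ref{th:first}), and decide when the RS formula is exact (Theorem \ref{th:RS}). To our knowledge, even the existence of $\omega$ was open.

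The model of \cite{SK} has two temperatures, one for the support and one for the vector on it. Our starting point is that one suffices. All submatrices have the same bulk spectrum, so a spherical integral over a support measures its extreme eigenvalue and nothing else. Guionnet and Husson \cite{GH} used spherical integrals in this way for the large deviations of a single matrix. Here the matrix is fixed, and the sum over supports is a spin glass. We show that its free entropy is differentiable, which lets us recover the count.

The spin glass is a Hopfield model with sparse spherical spins and a coupling of either sign. Closely related free energies were recently found for the Hopfield model with Ising spins \cite{CCM,ABCHIM}, for non-convex vector spin glasses \cite{CHI} and for perceptrons \cite{OAI,CM}. We give a direct proof for our model, built from known methods. These are Guerra's interpolation \cite{Guerra} in the row-by-row form used for perceptrons (see \cite{CCGM}), the radial decomposition of \cite{CCM,ABCHIM}, the cavity scheme of \cite{ASS}, and Panchenko's theory of overlaps \cite{Pan}.

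\section{Restricted isometry constant and entropy density}

Throughout, $0<\rho<\min(\alpha,1)$, $M=\lfloor\alpha N\rfloor$, $S=\lfloor\rho N\rfloor$ and $y=\rho/\alpha$. The matrix $G\in\R^{M\times N}$ has independent standard Gaussian entries, and $A=G/\sqrt M$. Almost surely $\|A\|$ stays bounded. A support is a set $T\subset\{1,\dots,N\}$ with $|T|=S$. The largest and smallest eigenvalues of $A_T^{\rm T}A_T$ are denoted by $\lambda_+(T)$ and $\lambda_-(T)$.

\begin{defi}[Restricted isometry constants]
$\delta_S^{\max}=\max_T\lambda_+(T)-1$ and $\delta_S^{\min}=1-\min_T\lambda_-(T)$.
\end{defi}

For a fixed support, the spectrum converges to the Marchenko--Pastur law $\nu$, whose edges are $\lambda^0_\pm=(1\pm\sqrt y)^2$.

\begin{defi}[Entropy density]
For $\lambda\ge\lambda_+^0$, let $\mathcal N(\lambda)$ be the number of supports with $\lambda_+(T)\ge\lambda$. For $0<\lambda\le\lambda^0_-$, let it be the number with $\lambda_-(T)\le\lambda$. The entropy density is the limit of $N^{-1}\log\mathcal N(\lambda)$.
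\end{defi}

The sign $\pm$ always refers to these two branches. With $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$, the first-moment curve is
\begin{align}
\omega_{\rm an}(\lambda)=H(\rho)-\frac\alpha2\bigg|\int_{\lambda^0_\pm}^{\lambda}\frac{\sqrt{(t-\lambda^0_-)(t-\lambda^0_+)}}{t}\,dt\bigg| .
\label{eq:an}
\end{align}
The subtracted term is the large deviation rate for one Wishart matrix \cite{MV,KP}, so $\omega_{\rm an}$ is the growth rate of $\E\mathcal N(\lambda)$.

\section{Problem setup and formalism}

We parametrize the two branches by
\[
\lambda(\gamma)=(1+\gamma)(1+y/\gamma),\qquad \gamma\in(-1,-\sqrt y]\cup[\sqrt y,\infty).
\]
The Stieltjes transform of $\nu$ at $\lambda(\gamma)$ is $1/(\gamma+y)$. Let $dx$ be the uniform probability measure on the unit sphere of $\R^T$, and put
\[
Z_T(\theta)=V_{N,|T|}\int e^{\theta\|Gx\|^2/2}\,dx,\qquad V_{N,k}=\frac{(N/2)^{k/2}}{\Gamma(k/2)} .
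\]
Define $J(\theta,\lambda)=\frac{\alpha\theta\lambda}2-\frac\rho2\int\log|\alpha\theta(\lambda-t)|\,\nu(dt)$, which is continuous in $\lambda\in\R$. The standard expression for the logarithmic potential of $\nu$ gives
\begin{align}
J(\theta,\lambda(\gamma))=\frac\alpha2\Big[\theta\lambda(\gamma)-y\log|\alpha\theta(\gamma+y)|+\log\Big(1+\frac y\gamma\Big)-\frac y\gamma\Big].
\label{eq:J}
\end{align}
Finally, let $\theta_\pm=y/(y\pm\sqrt y)$ and $\Theta=(-\infty,\theta_-)\cup(\theta_+,\infty)$.

\begin{theorem}\label{th:sph}
Almost surely, the following hold.

(a) Let $\theta(\gamma+y)\ge y$. If $\lambda_\pm(T_N)\to\lambda'$ along a subsequence and $\pm\lambda'\ge\pm\lambda(\gamma)$, then $N^{-1}\log Z_{T_N}(\theta)\to J(\theta,\lambda')\ge J(\theta,\lambda(\gamma))$.

(b) For $\theta\in\Theta$, $N^{-1}\log Z_T(\theta)=J(\theta,\lambda_\pm(T))+o(1)$ uniformly in $T$, where $\pm$ is the sign of $\theta$.
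\end{theorem}

\begin{pf}
The average of a $1$-Lipschitz function over the singular values of $A_T$ is an $(MS)^{-1/2}$-Lipschitz function of $G$. Its deviations of fixed size therefore have probability at most $2e^{-c_0N^2}$. There are at most $2^N$ supports, so their spectral measures converge to $\nu$ uniformly. In particular, $\pm\lambda_\pm(T)\ge\pm\lambda^0_\pm-o(1)$ for all $T$.

We now use \cite[Theorem 6]{GM}. Suppose that bounded symmetric $k\times k$ matrices $X$ have limiting spectrum $\nu$ and that their largest eigenvalue tends to $\lambda'$. If $a\ge\int(\lambda'-t)^{-1}\nu(dt)$, then
\[
\frac2k\log\int e^{ka\,x^{\rm T}Xx/2}dx\to a\lambda'-1-\int\log\big(a(\lambda'-t)\big)\,\nu(dt).
\]
The same holds for the smallest eigenvalue with the inequality on $a$ reversed. Taking $a=\theta/y$ gives the limit in (a). The inequality in (a) holds because $\partial_\lambda J=\frac\alpha2[\theta-y\int(\lambda-t)^{-1}d\nu]$ has the sign of $\theta$ beyond $\lambda(\gamma)$. Part (b) follows from (a) with $\gamma=\pm\sqrt y$, by compactness.
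\end{pf}

The free entropy density is $\phi_N(\theta)=N^{-1}\log\sum_TZ_T(\theta)$. It is convex in $\theta$. The gradient of $N\phi_N$ in $G$ has norm at most $|\theta|\|G\|$. Gaussian concentration gives $\E|\phi_N-\E\phi_N|^4=O(N^{-2})$, so $\phi_N-\E\phi_N\to0$ almost surely. By Theorem \ref{th:sph}(b), $\phi_N$ is a Laplace transform of the numbers that we want, up to an explicit weight.

\section{RSB analysis for Gaussian random matrix}

A \emph{profile} is a nondecreasing function $m:[0,\ell]\to[0,1]$, where $\ell\ge0$ is part of the data. We write $\Lambda(s)=\int_s^\ell m$. For $b>0$ and $h\in\R$, let $f_{b,h}(x)=\log(1+e^{h+x^2/(2b)})$ and
\begin{align}
\Psi_b(m,h)=\sup_u\E\Big[f_{b,h}\Big(B_\ell+\int_0^\ell m u\,ds\Big)-\frac12\int_0^\ell m u^2ds\Big].
\label{eq:Psi}
\end{align}
Here $B$ is a Brownian motion, and $u$ ranges over square-integrable progressive processes. We need four properties. The letter $z$ denotes a standard Gaussian variable.

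\begin{itemize}
\item[(P1)] Suppose that $m$ has steps of heights $m_j$ and lengths $\ell_j$. Starting from the last step, apply to $f_{b,h}$ the maps $f\mapsto m_j^{-1}\log\E e^{m_jf(\cdot+\sqrt{\ell_j}z)}$, read as an expectation when $m_j=0$. The value of the result at $0$ is $\Psi_b(m,h)$. This is the representation of \cite{AC,JT} for smooth Lipschitz terminal conditions. It extends to $f_{b,h}$ by monotone convergence, on truncating the Gaussian integral $e^{x^2/(2b)}=\E e^{xz/\sqrt b}$.

\item[(P2)] $\Psi$ is nondecreasing in $m$, since a larger $m$ produces the same drift at a lower cost. By Fatou's lemma, it is lower semicontinuous under convergence of $(\ell,b,h)$ and a.e.\ convergence of $m$.

\item[(P3)] $\Psi_{cb}(m(\cdot/c),h)=\Psi_b(m,h)$ for $c>0$, by Brownian scaling.

\item[(P4)] If $\Psi_b(m,h)<\infty$, then $\Lambda(0)<b$, and for $0\le s_0\le\ell$,
\[
\Psi_b(m,h)\ge\Psi_{b-\Lambda(s_0)}\Big(m|_{[0,s_0]},\ h+\frac12\int_{s_0}^\ell\frac{ds}{b-\Lambda}\Big).
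\]
\end{itemize}
For step profiles, the inequality in (P4) follows from $(\E(1+Y)^{m_j})^{1/m_j}\ge1+(\E Y^{m_j})^{1/m_j}$ and
\begin{align}
\frac1{m_j}\log\E\exp\frac{m_j(x+\sqrt{\ell_j}z)^2}{2b}=\frac{x^2}{2(b-m_j\ell_j)}+\frac12\int_0^{\ell_j}\frac{ds}{b-m_js}.
\label{eq:gauss}
\end{align}
It extends to all profiles with $\Lambda(0)<b$ by approximation from below and (P2). If $\Lambda(0)\ge b$, applying it to $am$ with $a\uparrow b/\Lambda(0)$ and $s_0=0$ shows that $\Psi_b(m,h)=\infty$.

For given $(m,b,h)$, define
\begin{align}
W(\theta,c,\kappa)=\Psi_b(m,h)-\rho h+\frac\alpha2\Big[\int_0^\ell\frac{ds}{\kappa+\Lambda}-y\log(\alpha cb)+\log\frac{c\kappa}\theta+1+c(b+\kappa)-\frac{c(\kappa+\ell)}\theta\Big].
\label{eq:W}
\end{align}
By (P3), $c$ can be set to $1$ by replacing $(m,b,\kappa)$ with $(m(\cdot/c),cb,c\kappa)$. We have $\partial_c^2W<0$ because $y<1$, and $\partial_\kappa^2W<0$ when $\kappa<-\Lambda(0)$.

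\begin{theorem}\label{th:free}
For $\theta\ne0$, $\phi_N(\theta)$ converges almost surely to a deterministic limit $\phi(\theta)$ with the following properties.

(a) Let $(m,b,h)$ be arbitrary. If $\theta>0$, then $\phi(\theta)\le\sup_{c>0}W(\theta,c,\kappa)$ for each $\kappa>0$. If $\theta<0$, then $\phi(\theta)\le\sup_{\kappa<-\Lambda(0)}W(\theta,c,\kappa)$ for each $c>0$.

(b) There is a triple $(m,b,h)$ with $(\theta+\Lambda)/\theta>0$ such that
\begin{align}
\phi(\theta)=W(\theta,1,\theta),\qquad\int_0^\ell\frac{ds}{(\theta+\Lambda)^2}=1,\qquad b+\theta=y+\frac\ell\theta .
\label{eq:crit}
\end{align}

(c) $\phi$ is differentiable at $\theta$, and $\lambda_\theta:=2\phi'(\theta)/\alpha+y/\theta$ equals $1+b/\theta$.
\end{theorem}

\begin{pf}
Appendix \ref{app:upper} proves (a) for $\limsup\E\phi_N$. Appendix \ref{app:lower} constructs a triple that satisfies the last two relations in \Eref{eq:crit} and $\liminf\E\phi_N\ge W(\theta,1,\theta)$. These two relations say that $\partial_\kappa W=\partial_cW=0$ at $(\theta,1,\theta)$. By concavity, this point attains the supremum in (a). Hence the two bounds agree, and the limit exists.

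Keep this triple and vary $\theta$ in (a). By the implicit function theorem, we obtain a smooth function that touches $\phi$ from above. A convex function touched from above by a smooth one is differentiable there. Its derivative is $\partial_\theta W=\alpha\ell/(2\theta^2)$, which gives (c).
\end{pf}

By convexity, the convergence holds almost surely for all $\theta\neq0$ at once. Jensen's inequality gives, for $\theta<1$,
\[
\phi(\theta)\le\phi_{\rm an}(\theta)=H(\rho)+\frac\rho2\log\frac e\rho-\frac\alpha2\log(1-\theta).
\]
To describe the case of equality, let $\sigma\sim(1-\rho)\delta_0+\rho\,\mathrm N(0,1/\rho)$ be independent of $z$, and set
\[
Q(x)=\E\big[\E(\sigma\mid\sqrt x\,\sigma+z)^2\big],\qquad Q_\gamma(x)=\frac{x}{\alpha\gamma^2-\gamma x},\qquad\varsigma_\gamma=\frac{\alpha\gamma^2-\rho}{1+\gamma}.
\]
Consider the condition
\begin{align}
\int_0^\varsigma(Q-Q_\gamma)\,dx\le0\qquad\text{for all }0\le\varsigma\le\varsigma_\gamma .
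\label{eq:C}
\end{align}
Revealing whether $\sigma=0$ shows that $Q(x)\le x/(\rho+x)$. For $x\ge\varsigma_\gamma$ this is at most $Q_\gamma(x)$, as long as $\alpha\gamma^2-\gamma x>0$. Hence (\ref{eq:C}) extends to every $\varsigma$ with $\alpha\gamma^2-\gamma\varsigma>0$. Appendix \ref{app:an} proves the following lemma.

\begin{lemma}\label{lem:an}
If (\ref{eq:C}) holds and $\theta=\gamma/(1+\gamma)$, then $\phi(\theta)=\phi_{\rm an}(\theta)$ and $\lambda_\theta=\lambda(\gamma)$.
\end{lemma}

\section{Results}

For a profile with $\Lambda(0)<1$ and $h\in\R$, define
\begin{align}
\Omega_\gamma(m,h)=\Psi_1(m,h)-\rho h-\frac{\rho\ell}2-\frac\alpha2\int_0^\ell\frac{\gamma^2\Lambda}{1+\gamma\Lambda}\,ds,\qquad
\omega(\lambda(\gamma))=\inf_{m,h}\Omega_\gamma(m,h).
\label{eq:omega}
\end{align}
The first-moment curve corresponds to $m\equiv1$ with length $\ell_\gamma=(\gamma^2-y)/(\gamma^2+\gamma y)$. For this profile, direct substitution gives
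\begin{align}
\min_h\Omega_\gamma(m,h)=\phi_{\rm an}\Big(\frac\gamma{1+\gamma}\Big)-J\Big(\frac\gamma{1+\gamma},\lambda(\gamma)\Big)
=H(\rho)-\frac\rho2\log(1-\ell_\gamma)+\frac\alpha2\big[\log(1+\gamma\ell_\gamma)-(\gamma+y)\ell_\gamma\big].
\label{eq:an2}
\end{align}
This equals $H(\rho)$ at the edges and has derivative $-\alpha(\gamma-y/\gamma)/(2\lambda)$ in $\lambda$. It is therefore $\omega_{\rm an}(\lambda(\gamma))$.

\subsection{The entropy curve}

\begin{theorem}\label{th:main}
There are deterministic numbers $0<\lambda^*_-<\lambda^0_-$ and $\lambda^0_+<\lambda^*_+<\infty$ such that, almost surely,
\[
\lim_{N\to\infty}\frac1N\log\mathcal N(\lambda)=\omega(\lambda)\qquad\text{for all }\lambda\in(\lambda^*_-,\lambda^0_-]\cup[\lambda^0_+,\lambda^*_+),
\]
and $\delta_S^{\max}\to\lambda_+^*-1$, $\delta_S^{\min}\to1-\lambda^*_-$. On each of the two intervals, the infimum in \Eref{eq:omega} is attained, and $\omega$ is continuous and strictly concave. It decreases strictly from $\omega(\lambda^0_\pm)=H(\rho)$ as $\lambda$ moves away from the bulk.
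\end{theorem}

\begin{pf}
\emph{Step 1: upper bound.} Fix $\gamma$ and $(m,h)$. Take $b=1$, $\kappa=1/\gamma$ and $\theta=c/(\gamma+y)$. Eqs.~(\ref{eq:J}) and (\ref{eq:W}) give, for every $c>0$,
\[
W(\theta,c,\kappa)=\Omega_\gamma(m,h)+J(\theta,\lambda(\gamma)).
\]
Choose
\[
c=y+\frac{\gamma(\gamma+y)\ell}{1+\gamma}\quad(\gamma>0),\qquad
c=y+\int_0^\ell\frac{\gamma^2\,ds}{(1+\gamma\Lambda)^2}\quad(\gamma<0).
\]
Then $\partial_cW=0$ in the first case and $\partial_\kappa W=0$ in the second. Theorem \ref{th:free}(a) yields $\phi(\theta)\le\Omega_\gamma(m,h)+J(\theta,\lambda(\gamma))$. Since $c\ge y$, Theorem \ref{th:sph}(a) applies. Thus, for every sequence $\epsilon_N\to0$,
\begin{align}
\limsup\frac1N\log\#\{T:\pm\lambda_\pm(T)\ge\pm\lambda-\epsilon_N\}\le\omega(\lambda).
\label{eq:upper}
\end{align}
Since $\omega\le\omega_{\rm an}\to-\infty$ as $\lambda\downarrow0$, the minimum of $\lambda_-(T)$ stays bounded away from $0$.

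\emph{Step 2: existence of supports.} Let $\theta\in\Theta$ and $L(\theta)=\phi(\theta)+\frac\rho2\log|\theta|$. Sample $T$ with probability proportional to $Z_T(\theta)$. By Theorem \ref{th:sph}(b), for $\theta'$ in the same component of $\Theta$,
\[
\frac1N\log\big\langle e^{N\alpha(\theta'-\theta)\lambda_\pm(T)/2}\big\rangle\to L(\theta')-L(\theta).
\]
So $L$ is convex, and $L'=\alpha\lambda_\theta/2$ by Theorem \ref{th:free}(c). Chernoff's bound shows that $\lambda_\pm(T)$ concentrates at $\lambda_\theta$. In particular, $\lambda_\theta=\lambda(\gamma)$ for some $\gamma$ of the sign of $\theta$. For $\epsilon_N\to0$ slowly enough,
\begin{align}
\frac1N\log\#\{T:|\lambda_\pm(T)-\lambda_\theta|\le\epsilon_N\}\to\phi(\theta)-J(\theta,\lambda_\theta).
\label{eq:lower}
\end{align}

\emph{Step 3: the two bounds agree.} We convert the triple of Theorem \ref{th:free}(b) into a trial point for \Eref{eq:omega}. Put $c=\theta(\gamma+y)$ and $\Lambda_c=\theta y/\gamma>0$. Since $\theta\in\Theta$, we have $c\ge y$. Theorem \ref{th:free}(b,c) gives
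\[
b=c+\Lambda_c,\qquad\theta+\Lambda_c=c/\gamma,\qquad\ell-\Lambda_c=\theta(1+1/\gamma)(c-y)\ge0 .
\]
With $g(x)=1/\theta-1/(\theta+x)$, it also gives
\[
\phi(\theta)=\Psi_b(m,h)-\rho h+\frac\alpha2\Big[\theta\lambda_\theta-y\log(\alpha b)-\int_0^\ell g(\Lambda)\,ds\Big].
\]
Let $s_0$ be the smallest $s$ with $\Lambda(s)\le\Lambda_c$. Then $\ell-s_0\ge\Lambda_c$. Define $\tilde m(s)=m(cs)$ on $[0,s_0/c]$ and $\tilde h=h+\frac12\int_{s_0}^\ell(b-\Lambda)^{-1}ds$. By (P3) and (P4), $\tilde\Lambda(0)<1$ and
\begin{align}
\phi(\theta)\ge\Psi_1(\tilde m,\tilde h)-\rho\tilde h+\frac\alpha2\Big[\theta\lambda_\theta-y\log(\alpha b)-\int_0^{s_0}g(\Lambda)\,ds+\int_{s_0}^\ell k(\Lambda)\,ds\Big],
\label{eq:cut}
\end{align}
where $k(x)=y/(b-x)-g(x)$.

We have $k(\Lambda_c)=0$. Also, $k'(x)\le0$ exactly when $b-x\ge\sqrt y\,|\theta+x|$. This holds at $x=\Lambda_c$ because $|\gamma|\ge\sqrt y$, and then on $[0,\Lambda_c]$ because $y<1$. So $k$ is nonnegative and nonincreasing there. Since $\Lambda(s)\le\ell-s$,
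\[
\int_{s_0}^\ell k(\Lambda)\,ds\ge\int_0^{\Lambda_c}k(x)\,dx=y\log\frac bc+\log\Big(1+\frac y\gamma\Big)-\frac y\gamma .
\]
The substitution $\Lambda(cs)=\Lambda_c+c\tilde\Lambda(s)$ gives
\[
\int_0^{s_0}g(\Lambda)\,ds=\int_0^{s_0/c}\Big(y+\frac{\gamma^2\tilde\Lambda}{1+\gamma\tilde\Lambda}\Big)ds .
\]
Inserting both into (\ref{eq:cut}) yields $\phi(\theta)\ge\Omega_\gamma(\tilde m,\tilde h)+J(\theta,\lambda_\theta)$. Together with (\ref{eq:upper}) and (\ref{eq:lower}), this shows that $(\tilde m,\tilde h)$ is a minimizer and
\begin{align}
\omega(\lambda_\theta)=\phi(\theta)-J(\theta,\lambda_\theta)=\min_{\theta'}\{\phi(\theta')-J(\theta',\lambda_\theta)\}.
\label{eq:leg}
\end{align}
The minimum is over the component of $\Theta$ that contains $\theta$. The second equality follows from (\ref{eq:lower}) and Theorem \ref{th:sph}(b).

\emph{Step 4: the range of $\lambda_\theta$.} The map $\theta\mapsto\lambda_\theta$ is monotone and continuous, since $L$ is convex and differentiable. Let $\lambda^*_\pm$ be its limits at $\pm\infty$, which are finite because $\|A\|$ is bounded. There are at most $2^N$ supports, so Theorem \ref{th:sph}(b) gives
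\[
\limsup_N\Big|L(\theta)-\frac\alpha2\max_T\theta\lambda_\pm(T)\Big|\le C
\]
with $C$ independent of $\theta$. Dividing by $\theta\to\pm\infty$ gives the limits of the RICs.

When $|\gamma|$ is close to $\sqrt y$, the number $\varsigma_\gamma$ is small. On $[0,\varsigma_\gamma]$, $Q(x)/x$ is then close to $1$ and $Q_\gamma(x)/x$ is close to $1/\rho>1$. Hence (\ref{eq:C}) holds. By Lemma \ref{lem:an} and eqs.~(\ref{eq:an2}) and (\ref{eq:leg}), every $\lambda$ just outside the bulk is of the form $\lambda_\theta$ and has $\omega(\lambda)=\omega_{\rm an}(\lambda)$. So $\lambda_\theta$ covers the whole open interval between $\lambda^0_\pm$ and $\lambda^*_\pm$, and this interval is nonempty.

On this interval, \Eref{eq:leg} writes $\omega$ as an attained minimum of strictly concave, strictly monotone functions of $\lambda$. Hence $\omega$ has both properties and is continuous. The limit of $N^{-1}\log\mathcal N(\lambda)$ follows from (\ref{eq:upper}) and from (\ref{eq:lower}) at points slightly beyond $\lambda$. At $\lambda_\pm^0$ the same argument applies, and the empty profile attains the value $H(\rho)$.
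\end{pf}

Thus, for almost every realization of the matrices and each $\lambda$ in these intervals, a uniformly random support reaches the level $\lambda$ with probability $e^{-N(H(\rho)-\omega(\lambda))+o(N)}$.

\subsection{Zeros of the entropy}

Theorem \ref{th:main} leaves open the possibility that the entropy jumps down from a positive value at $\lambda^*_\pm$. It does not.

\begin{theorem}\label{th:zero}
As $\epsilon\downarrow0$, $\omega(\lambda^*_\pm\mp\epsilon)\to\omega(\lambda^*_\pm)=0$, and $\omega(\lambda^*_\pm\mp\epsilon)\ge c_0\epsilon\log(1/\epsilon)$ for some $c_0>0$. Beyond $\lambda^*_\pm$, \Eref{eq:omega} gives $\omega=-\infty$. Hence $\lambda_\pm^*$ are the only zeros of $\omega$. Moreover, $\lim(\delta_S^{\max}-\delta_S^{\min})\ge2\rho/\alpha$.
\end{theorem}

\begin{pf}
Let $x_T$ be a unit eigenvector for $\lambda_\pm(T)$, extended by zero. Put $g_T=(A^{\rm T}A-\lambda_\pm(T))x_T$, which vanishes on $T$. The Rayleigh quotient of $x_T+d$ exceeds $\lambda_\pm(T)$ by
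\begin{align}
\frac{2d\cdot g_T+O(\|d\|^2)}{\|x_T+d\|^2}.
\label{eq:ray}
\end{align}
Take an extremal support and delete the $\lfloor\eta N\rfloor$ smallest coordinates of $x_T$. By (\ref{eq:ray}), the quotient changes by $O(\eta)$. The deleted indices can be replaced in $\binom{N-S}{\lfloor\eta N\rfloor}$ ways. This proves the lower bound on $\omega$.

Next we show that nearly extremal supports are nearly determined by their eigenvectors. Given $A_T$, the variable $M\|g_T\|^2/\lambda_\pm(T)$ is $\chi^2$ with $N-S$ degrees of freedom. A union bound and $\lambda^*_->0$ give $\min_T\|g_T\|\ge c_1>0$ with high probability. Let $\mathcal T$ be the family counted by $\mathcal N(\lambda_\pm^*\mp\epsilon)$. Suppose that $T\in\mathcal T$ contains $\eta N\le N-S$ indices with $|x_{T,i}|\le a/\sqrt N$. Set these coordinates to zero, and add a vector of length $a\sqrt\eta$ along $\pm g_T$ restricted to its $\eta N$ largest coordinates. The result is $S$-sparse. For a small constant $a$, (\ref{eq:ray}) shows that the quotient moves outward by at least $ac_1\eta/2$. Hence $T$ has at most $C\epsilon N$ such indices, and for $T,T'\in\mathcal T$,
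\[
2-2|x_T\cdot x_{T'}|\ge a^2\big(|T\setminus T'|/N-C\epsilon\big).
\]

Suppose that $\omega(\lambda^*_\pm\mp\epsilon)$ does not tend to $0$. Greedy selection then gives $e^{c_2N}$ supports in $\mathcal T$ with pairwise $|T\setminus T'|\ge c_2N$, where $c_2>0$ does not depend on $\epsilon$. For small $\epsilon$, their eigenvectors satisfy $|x_T\cdot x_{T'}|\le1-c_3$.

We now perturb the disorder, a standard device in the study of near-optimizers \cite{Chatterjee}. Let $A'$ be an independent copy of $A$. Given $A$, the Gaussian variables $Y_T=\pm Ax_T\cdot A'x_T$ have variance $O(1/N)$ and satisfy
\[
\E(Y_T-Y_{T'})^2\ge\frac2M\|Ax_T\|\|Ax_{T'}\|(1-|x_T\cdot x_{T'}|)\ge\frac{c_4}N .
\]
By Sudakov's inequality and concentration, $\max_TY_T\ge c_5>0$ with high probability. The matrix $\sqrt{1-\epsilon}A+\sqrt\epsilon A'$ then has a submatrix whose extreme eigenvalue lies beyond $\lambda_\pm^*$ by at least $c_5\sqrt\epsilon-C\epsilon$. This matrix has the law of $A$, so small $\epsilon$ contradicts Theorem \ref{th:main}.

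Each $\Omega_\gamma(m,h)$ is continuous and concave in $\gamma$. Hence $\omega(\lambda(\gamma))$ is concave and upper semicontinuous on each branch. Its value at $\lambda^*_\pm$ is therefore the limit $0$, and the infinite slope forces the value $-\infty$ beyond.

Finally, write $\lambda^*_-=\lambda(-\gamma)$ with $\gamma>0$. Since $\Omega_\gamma\ge\Omega_{-\gamma}$, we have $\omega(\lambda(\gamma))\ge0$. So $\lambda^*_+\ge\lambda(\gamma)=2+2y-\lambda^*_-$.
\end{pf}

\subsection{Comparison with the first moment}

\begin{theorem}\label{th:first}
$\omega(\lambda(\gamma))=\omega_{\rm an}(\lambda(\gamma))$ if and only if (\ref{eq:C}) holds. The set of such $\lambda$ is $[\lambda^c_-,\lambda^0_-]\cup[\lambda^0_+,\lambda^c_+]$, where
\[
\lambda^*_-<\lambda^c_-<\lambda^0_-,\qquad\lambda^0_+<\lambda^c_+<\lambda^*_+ .
\]
\end{theorem}

\begin{pf}
Sufficiency follows from Lemma \ref{lem:an} and eqs.~(\ref{eq:an2}) and (\ref{eq:leg}).

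For necessity, start from the profile and the optimal $h$ in \Eref{eq:an2}. Put $v=\rho/(1-\ell_\gamma)$, so that $v\ell_\gamma=\varsigma_\gamma$ and $v(1+\gamma\ell_\gamma)=\alpha\gamma^2$. Given $\varsigma\le\varsigma_\gamma$, lower $m$ to $1-\epsilon$ on $[0,s)$, where $s=\varsigma/v$. Let $f$ be the function produced in (P1) by the step $[s,\ell_\gamma]$. By \Eref{eq:gauss}, $e^f$ is proportional to the likelihood ratio of $s\sqrt v\,\sigma+\sqrt s\,z$ with respect to $\sqrt s\,z$. Hence $-d\Psi_1/d\epsilon$ at $0$ is the relative entropy of these two laws. By the I-MMSE relation \cite{GSV}, it equals $\frac12\int_0^\varsigma Q$. Therefore
\[
\frac{d\Omega_\gamma}{d\epsilon}\Big|_{0}=-\frac12\int_0^\varsigma Q+\frac\alpha2\int_0^s\frac{\gamma^2(s-s')\,ds'}{(1+\gamma(\ell_\gamma-s'))^2}=-\frac12\int_0^\varsigma(Q-Q_\gamma).
\]
If (\ref{eq:C}) fails, this is negative for some $\varsigma$, so $\omega<\omega_{\rm an}$.

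Condition (\ref{eq:C}) is closed, and it is preserved when $|\gamma|$ decreases, because $Q_\gamma$ then increases. It holds near the edges by Step 4 above. It cannot hold up to $\lambda^*_\pm$, where $\omega$ has infinite slope and $\omega_{\rm an}$ does not.
\end{pf}

For $\gamma>0$, (\ref{eq:C}) is the familiar condition that the RS potential of sparse principal component analysis with spike strength $\gamma$ is optimized at zero overlap \cite{Miolane}. An analogous criterion for spiked tensors is due to Chen \cite{Chen}.

\subsection{Comparison with the RS solution}

Let $m_{\rm RS}$ be the profile that equals $0$ on $[0,\hat q_0/\hat Q)$ and $1$ on $[\hat q_0/\hat Q,\hat q_1/\hat Q]$. With $E=\alpha+\chi+\mu(1-q)$, the RS free entropy of \cite{SK} reads
\[
\phi_{\rm RS}=-\frac\alpha2\log\frac E{\alpha+\chi}-\frac{\alpha\mu q}{2E}+\frac12\Big[\hat Q-\hat q_1\Big(1+\frac\chi\mu\Big)+\hat q_0q\Big]+K\rho+\Psi_1(m_{\rm RS},-K).
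\]
A \emph{regular RS solution} is a stationary point in $(q,\chi,\hat Q,\hat q_0,\hat q_1,K)$ with $\mu\ne0$, $0\le q<1$, $\alpha+\chi>0$, $E>0$ and $\hat Q>\hat q_1-\hat q_0$. The last three conditions make the Gaussian integrals of \cite{SK} converge. Such a solution predicts the entropy $\omega_{\rm RS}=\phi_{\rm RS}+\mu\lambda/2$ at $\lambda=-2\partial_\mu\phi_{\rm RS}$.

\begin{theorem}\label{th:RS}
Every regular RS solution satisfies $\omega(\lambda)\le\omega_{\rm RS}$. Equality holds if and only if $q=0$ and $\lambda^c_-\le\lambda\le\lambda^c_+$. If $\omega_{\rm RS}\le0$, then $\lambda$ lies strictly outside $[\lambda^*_-,\lambda^*_+]$.
\end{theorem}

\begin{pf}
The stationarity conditions in \cite{SK} include
\[
\chi=\frac{\mu\rho}{\hat Q},\qquad\hat q_0=\frac{\alpha\mu^2q}{E^2},\qquad\hat q_1-\hat q_0=\frac{\alpha\mu^2(1-q)}{(\alpha+\chi)E}.
\]
Stationarity under a common scaling of $(\hat Q,\hat q_0,\hat q_1)$ shows that the square bracket in $\phi_{\rm RS}$ vanishes. These four relations give
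\[
\lambda=\frac{\alpha\hat q_1}{\mu^2}=\frac\alpha{\alpha+\chi}-\frac\rho\chi .
\]
Put $\gamma=-y(\alpha+\chi)/\chi$ and $n=(\alpha+\chi)/E$. The second expression for $\lambda$ is $(1+\gamma)(1+y/\gamma)$. The first then gives $(1+\gamma)/(1+y/\gamma)=(1-q)n+qn^2$. Both $n-1$ and $\gamma$ have the sign of $-\mu$, so $\gamma>-1$ and $\gamma^2>y$.

Let $s_0=\hat q_0/\hat Q$. For the profile $m_{\rm RS}$,
\[
1+\gamma\Lambda(0)=n,\qquad\frac{\gamma s_0}n=-\frac{\mu q}E,\qquad-\alpha(\gamma+y)\ell=\mu\lambda .
\]
The integral in \Eref{eq:omega} equals $\gamma\ell-\log n-\gamma s_0/n$. Hence $\omega_{\rm RS}=\Omega_\gamma(m_{\rm RS},-K)\ge\omega(\lambda)$.

If $q=0$, then $\ell=\ell_\gamma$ and $\omega_{\rm RS}=\omega_{\rm an}(\lambda)$, so Theorem \ref{th:first} applies. Suppose that $q>0$ and that $(m_{\rm RS},-K)$ is a minimizer. Let $f$ be the function produced in (P1) by the step of height $1$, and let $X=\sqrt{s_0}z$. Stationarity in $s_0$ at fixed $\ell$ gives $\E f'(X)^2=\alpha\gamma^2s_0/n^2$. Raising $m$ to $\epsilon$ on $[0,s_0)$ then gives
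\[
\frac{d\Omega_\gamma}{d\epsilon}\Big|_0=\frac12\mathrm{Var}f(X)-\frac{\alpha\gamma^2s_0^2}{4n^2}=\frac12\Big[\mathrm{Var}f(X)-\frac{s_0}2\E f'(X)^2\Big].
\]
This is negative by the Hermite expansion, because $f$ is even and is not a quadratic polynomial. This contradicts minimality. (A Poincar\'e inequality plays the same role for the Hopfield model in \cite{CCM}.)

If $\omega_{\rm RS}\le0$, then $\lambda$ lies at or beyond $\lambda^*_\pm$. At $\lambda^*_\pm$, the smooth function $\gamma\mapsto\Omega_\gamma(m_{\rm RS},-K)$ would touch $\omega$ from above, which Theorem \ref{th:zero} excludes.
\end{pf}

\section{Summary and conclusion}

For Gaussian matrices in the proportional regime, we determined the entropy of the submatrices with a given largest or smallest eigenvalue. Each branch follows the first-moment curve from the Marchenko--Pastur edge to an explicit threshold, falls strictly below it, and reaches zero at the RIC. The RS curve of \cite{SK} is a rigorous outer bound, and it is exact only where the first moment already is. Unlike the finite slopes $\mu_{\max}$ and $\mu_{\min}$ in the picture of \cite{SK}, the true slopes at the zeros are infinite.

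We have not treated the joint entropy of the two extreme eigenvalues or non-Gaussian matrices. Theorem \ref{th:sph} needs only a bounded norm and a common bulk spectrum, but the appendices use independent Gaussian rows.

\appendices

\section{Adding rows to the matrix}\label{app:rows}

Let $G_j$ have $j$ standard Gaussian rows in $\R^N$, with $j/N$ bounded away from $0$ and $\infty$. For a unit vector $x$, put $\en_j=\|G_jx\|^2/j$. We consider Gibbs measures $\langle\cdot\rangle_j$ with weight $e^{jU(\en_j)+P}$ and partition function $Z_j$, over a random reference measure that is independent of the rows. The function $U$ is either $\theta\en/2$ with $\theta\neq0$, or
\[
U_\beta(\en)=\frac12\min_{\vartheta>0}\Big(\vartheta\en+\log\vartheta+\frac\beta\vartheta\Big),\qquad\beta>0 .
\]
The minimizer is $\vartheta=2U_\beta'(\en)\in(0,\beta]$, and it solves $\vartheta^2\en+\vartheta=\beta$. The perturbation is
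\[
P=N^{3/8}\sum_{p\ge1}2^{-p}v_pY_p(x)+N^{-1/4}\big(v_0\|G_jx\|^2+v_{-1}|T|\big).
\]
The $Y_p$ are independent Gaussian fields with covariance $(x\cdot x')^p$, and the $v_p$ are independent and uniform on $[1,2]$. It changes $\E\log Z_j$ by $O(N^{3/4})$. Write $R_{12}=x^1\cdot x^2$ for the overlap of two replicas.

We use the following facts from \cite[Chapters 1--4]{Pan}.

\begin{itemize}
\item[(F1)] A step distribution function defines a finite Ruelle cascade, with weights $w_a$ and a Gaussian field $z_a$ on its leaves. The quantity $\E\log\sum_aw_ae^{f(z_a)}$ is given by the recursion (P1), and is additive over independent fields. Given the field at the root, the variance of this logarithm is bounded in terms of the cascade alone. Reweighting by $e^{f(z_a)}$ preserves the law of the tree overlaps. Given those overlaps, each Gaussian increment is tilted by the normalized exponential weight of its step in (P1).

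\item[(F2)] Suppose that $\mathrm{Var}\log Z_j=O(N)$ uniformly in $v$. Then the Ghirlanda--Guerra identities hold asymptotically on average over $v$. By the same convexity argument, $\en_j$ and $|T|/N$ concentrate on average over $v$. The proof uses no property of the configuration space beyond $\|x\|=1$.

\item[(F3)] A limiting overlap array that satisfies these identities is nonnegative. Its law is determined by the distribution function $\zeta$ of $R_{12}$, and is the limit of the laws for finite cascades approximating $\zeta$. Expectations of the form $\E\log\langle e^{f(z)}\rangle$, with $f$ Lipschitz and $z$ an independent Gaussian field of bounded variance, are continuous in the law of the covariance array.
\end{itemize}
The variance bound in (F2) holds in all systems below, by (F1) and the Gaussian Poincar\'e inequality.

Call a sequence of systems \emph{convergent} if its overlap array has a limit as in (F3), and $\en_j\to\en$ and $|T|/N\to r$ in probability for constants $\en,r$. Suppose that $a_N(v)$ is uniformly bounded below and has bounded mean. By (F2) and Markov's inequality, we can choose $v^N$ and a subsequence along which the system is convergent and $a_N(v^N)\le\E_va_N+o(1)$. We call this \emph{selecting $v$}.

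\begin{lemma}\label{lem:rows}
For a convergent sequence, put $\xi=1/(2U'(\en))$ and $D(t)=\int_t^1\zeta$. Then $\xi-D$ has the sign of $\xi$ on $[0,1]$, and
\begin{align}
\E\log Z_{j+1}-\E\log Z_j\to U(\en)-\frac\en{2\xi}+\frac12\int_0^1\frac{dt}{\xi-D}.
\label{eq:inc}
\end{align}
For fixed $k$, the system with $j+k$ rows is convergent with the same limit. With $\tau(t)=\int_0^{t\vee0}(\xi-D)^{-2}$, we have $\en/\xi^2=\tau(1)$. For $k\ge2$, in the enlarged system,
\[
\frac{G_{j+k}x^1\cdot G_{j+k}x^2}{j\xi^2}-\tau(R_{12})\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{pf}
The new rows applied to $x$ give independent Gaussian fields $g=(g_1,\dots,g_k)$ with covariance $R_{12}$. They change the exponent by an amount $\Delta$ with $|\Delta|\le C(1+|g|^2+\|G_j\|^2/N)$. For bounded $g$ and $\en_j\to\en$,
\[
\Delta=k\Big(U(\en)-\frac\en{2\xi}\Big)+\frac{|g|^2}{2\xi}+o(1).
\]
Under $\E\langle\cdot\rangle_{j+k}$, the vector $G_{j+k}x$ is rotation invariant and has norm at most $\|G_{j+k}\|$. Hence every moment of $g$ is bounded, both before and after the rows are added. Since $\langle\Delta\rangle_j\le\log\langle e^\Delta\rangle_j\le\langle\Delta\rangle_{j+k}$, the increment of $\log Z$ is bounded in $L^2$.

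For a finite cascade with $\xi-D\neq0$, \Eref{eq:gauss} evaluates the recursion for $x^2/(2\xi)$ as $\frac12\int(\xi-D)^{-1}$. Suppose that $\xi>0$. Truncate $g_1^2$, apply (F3), use the monotonicity of the recursion in $\zeta$, and remove the truncation. Up to a constant, the lower limit of the increment is then at least
\[
\frac12\int_0^1\frac{dt}{\xi-\tilde D}\ge\frac12\log\frac\xi{\xi-\tilde D(0)}
\]
for every step function $\tilde\zeta\le\zeta$ with $\tilde D(0)<\xi$. Boundedness forces $D(0)<\xi$. For $\xi<0$ the sign claim is trivial.

Now insert a continuous, compactly supported cutoff $\chi_L(g)\in[0,1]$ that equals $1$ for $|g|\le L$. The ratio $\langle\chi_Le^\Delta\rangle_j/\langle e^\Delta\rangle_j=\langle\chi_L\rangle_{j+k}$ tends to $1$ in probability as $L\to\infty$, uniformly in $N$. With the cutoff, the joint moments of all weighted averages of bounded continuous functions of $(R,g)$ are asymptotically continuous in the law of the overlap array. So the limit laws of the increment and of the reweighted array $(R,g)$ depend only on $\zeta$ and $\en$. The same argument applies to finite cascades approximating $\zeta$ and reweighted by $e^{|g|^2/(2\xi)}$, provided that $g$ has bounded moments there.

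By (F1) and \Eref{eq:gauss}, in the reweighted cascade each field follows $dX=\zeta X(\xi-D)^{-1}dt+dB$ along a branch. Thus $X_t/(\xi-D(t))$ is a Gaussian martingale with variance $\tau(t)$, which gives the required moment bound. Two replicas share their path up to time $R_{12}$ and are independent afterwards. Different rows are conditionally independent, and the overlap law is unchanged. This proves \Eref{eq:inc} and the convergence of the enlarged system. It also gives
\[
\E\langle g_1^2\rangle_{j+k}\to\xi^2\tau(1),\qquad
\E\Big\langle\prod_{i=1,2}\Big(\frac{g_i(x^1)g_i(x^2)}{\xi^2}-\tau(R_{12})\Big)\Big\rangle_{j+k}\to0 .
\]
The remaining claims follow from the exchangeability of the rows.
\end{pf}

\section{Upper bound on the free entropy density}\label{app:upper}

The sign in the interpolation comes from an inequality of Crisanti--Sommers type \cite{CS}.

\begin{lemma}\label{lem:CS}
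Let $\zeta$ be a distribution function on $[0,1]$ and $m$ a step profile. Let $q(u)=|\{t:\zeta(t)<u\}|$ and $p(u)=|\{s:m(s)<u\}|$ be their quantile functions. Suppose that $\xi-D$ and $\kappa+\Lambda$ do not vanish and that $(\xi-D(0))(\kappa+\Lambda(0))=1$. Then
\[
\int_0^1\frac{dt}{\xi-D}+\int_0^1pq\,du-\ell\le\int_0^\ell\frac{ds}{\kappa+\Lambda}+\log(\kappa\xi)+1+\kappa-(\kappa+\ell)\xi .
\]
\end{lemma}

\begin{pf}
By approximation, assume that $\zeta$ is a step function. Join $(0,0)$ to $(1,\ell)$ by a polygonal path $(t,s)$ as follows. For each value $u$ of $\zeta$ or $m$, in increasing order, traverse the intervals $\{\zeta=u\}$ and $\{m=u\}$ together. Along the path, put $a=\xi-D(t)$, $\bar a=\kappa+\Lambda(s)$ and $X=a\bar a>0$. Then $dX=u(\bar a\,dt-a\,ds)$.

The function $f=X-1-\log X$ is nonnegative. It vanishes at the start, and throughout the segment with $u=0$ if there is one. Since $1/u\ge1$ is nonincreasing, summation by parts gives
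\[
\int\Big(1-\frac1X\Big)(\bar a\,dt-a\,ds)=\int_{u>0}\frac{df}u\ge\kappa\xi-1-\log(\kappa\xi).
\]
Integration by parts gives
\[
\int(\bar a\,dt-a\,ds)=\kappa-\xi\ell+\int u\,d(ts)=\kappa-\xi\ell+\ell-\int_0^1pq\,du .
\]
Since $X^{-1}(\bar a\,dt-a\,ds)=dt/a-ds/\bar a$, the claim follows.
\end{pf}

We now prove Theorem \ref{th:free}(a) for $\limsup\E\phi_N$. It suffices to treat step profiles with $m<1$. Indeed, approximating $m$ from below does not increase $\Psi$, and it increases the remaining supremum by $o(1)$. For $\theta<0$, this is seen by shifting $\kappa$ by the error in $\Lambda(0)$.

Take the cascade of $m$, with fields $z_a\in\R^N$ whose coordinates are independent and have variance $\ell$. For real $0\le n\le M$, let
\[
F(j,n)=\E\log\sum_aw_a\sum_TV_{N,S}\int\exp\big(jU(\en_j)+\sqrt{M-n}\;z_a\cdot x+P\big)dx .
\]
Extend $F$ linearly between integer values of $j$, and put $F(n)=F(n,n)$.

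\emph{The initial value.} The spherical average of $e^{z\cdot\sigma}$ increases with the radius. Integrating over the shell $N\le\|\sigma\|^2\le N+1$ gives, for $b'>0$,
\[
V_{N,S}\int e^{\sqrt Nz\cdot x}dx\le(N+1)\,e^{b'(N+1)/2}\int_{\R^T}e^{z\cdot\sigma-b'\|\sigma\|^2/2}\frac{d\sigma}{(2\pi)^{S/2}} .
\]
Take $z=\sqrt{M/N}\,z_a$ and $b'=Mb/N$. Bound the indicator of $|T|=S$ by $(e^h\sqrt{b'})^{|T|-S}$. The sum over all subsets then factorizes, and (F1) gives
\begin{align}
F(0)\le N\Upsilon+o(N),\qquad\Upsilon=\Psi_b(m,h)-\rho h-\frac\rho2\log(\alpha b)+\frac{\alpha b}2 .
\label{eq:Ups}
\end{align}

\emph{The derivative.} Gaussian integration by parts gives $\partial_nF(j,n)=\frac12(\E\langle p_{12}R_{12}\rangle-\ell)\le0$. Here $p_{12}$ is the covariance of the two sampled leaves, which has quantile function $p$ by (F1). Let $U=\theta\en/2$ with $\theta<0$, or $U=U_\beta$. Then $F(\epsilon N)-F(0)\le C\sqrt\epsilon N+o(N)$; for $U_\beta$, take $\vartheta=\sqrt\epsilon$ in its definition.

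Take any sequence $n\in[\epsilon N,M]$, where $F'(n)$ is uniformly bounded, and select $v$ for $-F'(n)$. The mean of a product with given marginals is largest for the monotone coupling. Lemma \ref{lem:rows} therefore gives, for the resulting limit $(\zeta,\en)$,
\begin{align}
\limsup\E_vF'(n)\le U(\en)-\frac\en{2\xi}+\frac12\Big[\int_0^1\frac{dt}{\xi-D}+\int_0^1pq\,du-\ell\Big].
\label{eq:rate}
\end{align}
The bounds below do not depend on this limit, so they hold uniformly in $n$.

\emph{The case $\theta<0$.} Here $\xi=1/\theta$. Apply Lemma \ref{lem:CS} with $\kappa=(\xi-D(0))^{-1}-\Lambda(0)<-\Lambda(0)$. The right side of (\ref{eq:rate}) is at most $\alpha^{-1}(\sup_\kappa W(\theta,1,\kappa)-\Upsilon)$. Integrating in $n$ and letting $\epsilon\downarrow0$ proves the claim for $c=1$. Scaling gives it for all $c$.

\emph{The case $\theta>0$.} Fix $\kappa>0$, and use $U_\beta$ with $\beta=\kappa+\ell$. Then $U(\en)-\en/(2\xi)=\frac12(\beta\xi-\log\xi)$. By Lemma \ref{lem:rows}, $\tau(1)+1/\xi=\beta$. So $\xi$ minimizes the convex function
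\[
\xi'\mapsto\int_0^1\frac{dt}{\xi'-D}+\beta\xi'-\log\xi',\qquad\xi'>D(0).
\]
We may thus replace $\xi$ by $D(0)+(\kappa+\Lambda(0))^{-1}$ in the bound and apply Lemma \ref{lem:CS}. After integration,
\begin{align}
\limsup\frac1N\E\log\sum_TV_{N,S}\int e^{MU_\beta(\en_M)}dx\le\Upsilon+\frac\alpha2\Big[\int_0^\ell\frac{ds}{\kappa+\Lambda}+\log\kappa+1+\kappa\Big].
\label{eq:Ub}
\end{align}
Scaling $(m,b,\kappa)$ by $c$ gives a bound for each $\beta=c(\kappa+\ell)$. Finally,
\[
\frac{\theta\en}2=\max_{\beta>0}\Big\{U_\beta(\en)-\frac12\Big(\log\theta+\frac\beta\theta\Big)\Big\},
\]
with the maximum at $\beta=\theta^2\en+\theta$. Since $\en_M\le\|A\|^2$, finitely many values of $\beta$ suffice up to an arbitrarily small error. By concentration, (\ref{eq:Ub}) yields $\limsup\E\phi_N(\theta)\le\sup_cW(\theta,c,\kappa)$. \hfill$\Box$

\section{Cavity calculation of the free entropy density}\label{app:lower}

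Fix $\theta\ne0$. We first soften the constraint on $|T|$. For $K>0$, let
\[
a(N,j)=\E\log\sum_{T\ne\emptyset}e^{-K(|T|-\rho N)^2/N}\,V_{N,|T|}\int e^{\theta\|G_jx\|^2/2+P}dx,
\]
extended linearly in $j$. By telescoping,
\[
\phi^K:=\liminf\frac1N\E_va(N,\alpha N)\ge\liminf\E_v\big[a(N+1,\alpha N+\alpha)-a(N,\alpha N)\big].
\]
The increment on the right is uniformly bounded below, as one sees by leaving the new column unused. Along a subsequence that attains the lower limit, select $v$ so that the system with $N$ columns and $\lfloor\alpha N\rfloor-2$ rows is convergent. By Lemma \ref{lem:rows}, all the $N$-column systems involved have the same limit $(\zeta,\en,r)$.

Let $\xi=1/\theta$. Define a profile by $m(\tau(t))=\zeta(t)$, so that $\ell=\tau(1)=\theta^2\en$. Differentiation shows that $\theta+\Lambda(\tau(t))=(\xi-D(t))^{-1}$. Hence $(\theta+\Lambda)/\theta>0$ and $\int_0^\ell(\theta+\Lambda)^{-2}ds=1$. By \Eref{eq:inc}, the new rows contribute $\frac\alpha2\int_0^\ell(\theta+\Lambda)^{-1}ds$.

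Now add the column $g$. Let $\iota\in\{0,1\}$ indicate whether it is used. If it is, write the new unit vector as
\[
\Big(\sqrt{1-\sigma^2/(N+1)}\;x,\ \sigma/\sqrt{N+1}\Big).
\]
For a lower bound, we keep only $|\sigma|\le L$. Up to errors that vanish in the limit, the weight changes as follows.
\begin{itemize}
\item The penalty gives a factor of at least $e^{h'(\iota-\rho)}$, where $h'=-2K(r-\rho)$.
\item The volume gives $e^{r/2}$ if $\iota=0$, and $e^{r(1-\sigma^2)/2}d\sigma/\sqrt{2\pi}$ if $\iota=1$.
\item If $\iota=1$, the exponent gains $\sqrt\alpha\,\sigma z(x)+\alpha\theta(1-\en)\sigma^2/2$, where $z(x)=\theta\,g\cdot G_jx/\sqrt j$.
\item The covariance of the Gaussian part of $P$ changes by $o(1)$ uniformly, so this change is negligible by Gaussian interpolation. The rest of $P$ changes the coefficients above by $o(1)$.
\end{itemize}
Put $b=r/\alpha+\theta(\en-1)$, so that $b+\theta=r/\alpha+\ell/\theta$. The column contributes at least
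\[
\frac r2-\rho h'+\E\log\Big\langle1+e^{h'}\int_{-L}^Le^{\sqrt\alpha\sigma z(x)-\alpha b\sigma^2/2}\frac{d\sigma}{\sqrt{2\pi}}\Big\rangle+o(1).
\]
By Lemma \ref{lem:rows}, the covariance array of $z$ converges to that of the cascade of $m$. By (F1), (F3) and lower semicontinuity, the limit of the expectation is at least the value of \Eref{eq:Psi} with this truncated terminal condition. Let $L\to\infty$. Since $\phi^K$ is finite, $b>0$. With $e^h=e^{h'}/\sqrt{\alpha b}$, we obtain
\begin{align}
\phi^K\ge\Psi_b(m,h)-\rho h-\frac\rho2\log(\alpha b)+\frac r2+\frac\alpha2\int_0^\ell\frac{ds}{\theta+\Lambda}.
\label{eq:cav}
\end{align}

Now let $K\to\infty$. The quantities $\phi^K$, $\ell$, $b$ and $|\theta+\Lambda|^{-1}$ are bounded above uniformly in $K$. Since $\Psi_b\ge\log(1+e^h)$, (\ref{eq:cav}) shows that $h$ and $\log b$ are bounded. So $h'$ is bounded, and $r\to\rho$. By Helly's theorem and (P2), a subsequence of the triples converges, and the lower limit of the right side of (\ref{eq:cav}) is at least $W(\theta,1,\theta)$ for the limiting triple. This triple satisfies the sign condition and the last two relations in \Eref{eq:crit}.

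It remains to show that $\lim_K\phi^K\le\liminf\E\phi_N$. Work on the event $\|G\|\le C\sqrt N$. Let $T\subset T'$ have sizes within $\eta N$ of $S$. For $x$ uniform on the sphere of $\R^{T'}$, its normalized projection on $\R^T$ is uniform and independent of the lost mass. If the lost mass is at most $C\eta$, then $\|Gx\|^2$ changes by $O(\sqrt\eta N)$. For each $T$, this happens with probability at least $1/2$. For each $x$, it happens for the $T$ that keeps the largest coordinates.

Hence the partition functions at sizes $S$ and $k$, with $|k-S|\le\eta N$, differ by a factor of at most $e^{\epsilon(\eta)N}$, where $\epsilon(\eta)\to0$ as $\eta\to0$. All other sizes contribute at most $e^{(C-K\eta^2)N}$. Letting $K\to\infty$ and then $\eta\to0$ completes the proof. \hfill$\Box$

\section{Proof of Lemma \ref{lem:an}}\label{app:an}

It suffices to show that $\phi(\theta)\ge\phi_{\rm an}(\theta)$. Then $\phi$ touches $\phi_{\rm an}$ at $\theta$, so their derivatives agree and $\lambda_\theta=(1-\theta)^{-1}+y/\theta=\lambda(\gamma)$.

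We bound $\Upsilon$ in (\ref{eq:Ups}) by choosing a control in \Eref{eq:Psi}. Observe $Y_x=x\sigma+\tilde B_x$, where $\tilde B$ is an independent Brownian motion, and let $\hat\sigma_x=\E(\sigma\mid Y_x)$. The innovation $I_x=Y_x-\int_0^x\hat\sigma$ is a Brownian motion that generates $Y$, and $d\hat\sigma=\mathrm{Var}(\sigma\mid Y_x)\,dI$. The mutual information between $\sigma$ and $Y_x$ is $\frac12\int_0^x(1-Q)$ \cite{GSV}. For a continuous function $a>0$, put
\[
\varsigma(s)=\alpha\int_0^sa^2,\qquad dB_s=\frac{dI_{\varsigma(s)}}{\sqrt\alpha\,a(s)},\qquad u_s=\sqrt\alpha\,\hat\sigma_{\varsigma(s)} .
\]
We have $e^{f_{b,h}(x)}=\int e^{\sqrt\alpha\sigma x}\pi(d\sigma)$ with $\pi=\delta_0+e^h\,\mathrm N(0,1/(\alpha b))$. Apply the Gibbs variational inequality with the posterior law of $\sigma$ at time $\varsigma(\ell)$. Its mean relative entropy with respect to $\pi$ is the mutual information plus
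\[
-\rho h+\frac{\alpha b}2-\frac\rho2\log(\alpha b)-\phi_{\rm an}(0).
\]
Also, $\E u_\ell B_\ell=\alpha\int_0^\ell a(1-Q(\varsigma))\,ds$ and $\E u_\ell u_s=\E u_s^2=\alpha Q(\varsigma(s))$. Therefore
\begin{align}
\Upsilon\ge\phi_{\rm an}(0)+\frac\alpha2\int_0^\ell\big[(2a-a^2)(1-Q(\varsigma))+mQ(\varsigma)\big]ds .
\label{eq:ctrl}
\end{align}
The function $Q$ enters as $-\frac12\int kQ\,d\varsigma$, where $k=(2a-a^2-m)/a^2$. If $k$ is nonnegative and nonincreasing, then (\ref{eq:C}) allows us to replace $Q$ by $Q_\gamma$ in (\ref{eq:ctrl}). We apply this to the triple of Theorem \ref{th:free}(b).

\emph{The case $\gamma>0$.} Since $\phi(\theta)=\max_cW(\theta,c,\theta)$, we may rescale so that $\kappa+\ell=\gamma$ and $\phi(\theta)\ge W(\theta,1,\kappa)$. Take $a=1$. Then $k=1-m$ and $Q_\gamma(\varsigma)=(\gamma-s)^{-1}-\gamma^{-1}$. Since $\kappa+\Lambda(s)=\gamma-s-\int_s^\ell(1-m)$, the convexity of $1/x$ gives
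\[
\int_0^\ell\frac{ds}{\kappa+\Lambda}\ge\log\frac\gamma\kappa+\int_0^\ell(1-m)\,Q_\gamma(\varsigma)\,ds .
\]
Combining this with (\ref{eq:ctrl}) and $\gamma/\theta=1+\gamma$, we get $\phi(\theta)\ge\phi_{\rm an}(0)+\frac\alpha2\log(1+\gamma)=\phi_{\rm an}(\theta)$.

\emph{The case $\gamma<0$.} Use the variable $t=\int_0^s(\theta+\Lambda)^{-2}\in[0,1]$. Put $w=1+\Lambda/\theta$ and $w_0=(1-\theta(1-t))^{-1}$. Then $ds=\theta^2w^2dt$, $dw=-\theta mw^2dt$ and $dw_0=-\theta w_0^2dt$. Take $a=w_0/w$. This gives $\varsigma=\alpha\gamma^2t/(1+\gamma t)$, so $Q_\gamma(\varsigma)=t$. Moreover, $k(\ell)=1-m(\ell)\ge0$ and
\[
dk=2\theta w(1-m/a)^2dt-a^{-2}dm\le0 .
\]
Hence
\[
\frac2\alpha\big(\phi(\theta)-\phi_{\rm an}(0)\big)\ge\theta^2\int_0^1\big[(2ww_0-w_0^2)(1-t)+mtw^2\big]dt+\theta+\theta\int_0^1(w-w^2)\,dt .
\]
We have $\theta(1-t)w_0=w_0-1$ and $\theta\int_0^1mtw^2dt=\int_0^1w\,dt-1$. The right side therefore equals
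\[
\theta\int_0^1w_0\,dt-\theta\int_0^1(w-w_0)^2dt\ge-\log(1-\theta),
\]
since $\theta<0$. \hfill$\Box$

\end{document}
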